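# Quadratically Many Uniform Outliers Hide a Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a hyperplane of $\mathbb R^D$ from $N$ uniformly distributed inliers and $M$ uniformly distributed outliers. Exhaustive search needs only $2D$ inliers for any polynomial number of outliers, whereas Dual Principal Component Pursuit (DPCP) is known to tolerate about $N^2/D$ outliers. We show that the quadratic dependence on $N$ cannot be improved by any efficient method. Under the Learning With Errors assumption, which follows from the worst-case quantum hardness of lattice problems, no polynomial-time algorithm finds even a vector correlated with the normal once $M\ge N^2\log D/\sqrt D$. For the regression problem solved by a single linear program of DPCP we obtain the optimal dependence on the dimension as well: if a fraction $\alpha$ of the responses is uncorrupted, efficient recovery requires $D^{1-o(1)}/\alpha^2$ samples.

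## 1. Introduction

Principal Component Analysis is sensitive to outliers, and the robust alternatives based on low-rank or sparse representations need the inlier subspace to have small dimension. Tsakiris and Vidal [19] addressed the opposite regime with *Dual Principal Component Pursuit* (DPCP). Given a data matrix $\tilde{\mathcal X}$ with unit columns, DPCP looks for a normal to the inliers by solving

$$\min_b\ \|\tilde{\mathcal X}^\top b\|_1\quad\text{s.t.}\quad\|b\|_2=1. \tag{1}$$

They showed that any fixed ratio of outliers to inliers is admissible when the points are numerous and well distributed. Zhu et al. [22] then found that, for uniformly distributed data, the number $M$ of outliers may grow like the *square* of the number $N$ of inliers.

This is still far from what the data allow. A hyperplane through $2D$ of the points essentially never occurs by chance, so exhaustive search is insensitive to $M$. One may therefore hope for an efficient method that tolerates $N^3$ outliers, or any polynomial number.

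In this paper we prove that no such method exists, unless lattice problems are easy in the worst case for quantum computers. Our results are as follows.

* With $N^2\log D/\sqrt D$ outliers, an efficient algorithm can neither detect the hyperplane (Theorem 1) nor find a vector correlated with its normal (Theorem 2).
* For linear regression with oblivious outliers, the sample complexity of $\ell_1$ minimization is optimal among efficient algorithms, up to a factor $D^{o(1)}$ (Theorem 3).

In Theorems 1 and 2 the hyperplane, the inliers and the outliers are all uniformly random. These theorems determine the exponent of $N$, and leave a factor of about $\sqrt D$ between the easy and the hard regimes.

The starting point is that lattice problems produce Gaussian-looking points lying on a hidden family of parallel hyperplanes [3, 10]. If the spacing of the family is drawn afresh for each point, all the hyperplanes are smeared out except the one through the origin. This gives inliers together with almost uniform outliers. We cancel the remaining non-uniformity with a corrective sample. That sample depends on the hidden normal, but below the quadratic threshold it reveals only a small fraction of the bits of the secret, and the underlying cryptographic problem survives such a leak.

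## 2. Problem Formulation

We fix the data model in Section 2.1, pose our questions in Section 2.2, and specify the model of computation in Section 2.3.

### 2.1. Data Model

Let $v$ be uniform on $\mathbb S^{D-1}$. An *inlier* is a uniform point of $\mathbb S^{D-1}\cap v^\perp$, and an *outlier* is a uniform point of $\mathbb S^{D-1}$. The points are independent given $v$.

In the *random spherical model* we observe $N$ inliers and $M$ outliers in random order, and we write $L=N+M$. In the *mixture model* $\mathsf P_{\alpha,L}$, each of $L$ points is independently an inlier with probability $\alpha$. Thus $\mathsf P_{0,L}$ consists of outliers only.

An algorithm receives each real coordinate $y$ truncated to $P$ binary digits, that is, as $2^{-P}\lfloor2^Py\rfloor$. We allow $P=C\log D$ for an arbitrary constant $C$. Higher precision is discussed after Theorem 2.

### 2.2. Conceptual Formulation

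When computation is free, it is enough to look for a thin slab that contains $N$ points.

**Proposition 1.** *In the random spherical model, let $D\ge4$, $N\ge2D$ and $\delta=2^{1-P}\sqrt D$. Call a unit vector $b$ feasible if at least $N$ truncated points $x$ satisfy $|b^\top x|\le\delta/2$. Then $v$ is feasible, and with probability at least $1-2^{-D}$ every feasible $b$ satisfies $\sin\angle(b,v)\le10L\sqrt{D\delta}$.*

**Problem 1.** *Can an efficient algorithm recover $v$ when $M$ grows faster than $N^2$?*

DPCP attacks (1) through linear programs of the form

$$\min_b\ \|\tilde{\mathcal X}^\top b\|_1\quad\text{s.t.}\quad b^\top\hat n=1. \tag{2}$$

For $\hat n=e_D$ this is $\ell_1$ regression of the last coordinate on the first $d=D-1$. Its natural data model is *regression with oblivious outliers*:

$$y=X\theta+\zeta. \tag{3}$$

Here $X\in\mathbb R^{L\times d}$ is standard Gaussian, and the $\zeta_i$ are i.i.d., independent of $X$, with $\Pr[\zeta_i=0]\ge\alpha$. Up to logarithmic factors, $d/\alpha$ samples determine $\theta$, and (2) recovers it from $d/\alpha^2$ samples [4, 8].

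**Problem 2.** *Can an efficient algorithm recover $\theta$ from substantially fewer than $d/\alpha^2$ samples?*

### 2.3. Computational Formulation

An *efficient algorithm* is a family of randomized circuits of polynomial size. This includes all randomized polynomial-time algorithms. A quantity is *negligible*, written $\mathrm{negl}$, if it decays faster than every inverse polynomial.

Let $\chi_\ell$ be the law of the integer nearest to an $\mathcal N(0,\ell)$ variable. We use the standard Learning With Errors (LWE) assumption with polynomial modulus.

**Assumption 1.** *Let $m=m(\ell)$ and the prime $q=q(\ell)\ge\ell$ be polynomially bounded. Let $B\in\mathbb Z_q^{m\times\ell}$ and $t\in\mathbb Z_q^\ell$ be uniform, and let $e\sim\chi_\ell^m$. Then every efficient algorithm has negligible advantage in distinguishing $(B,Bt+e)$ from a uniform element of $\mathbb Z_q^{m\times(\ell+1)}$.*

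By Regev's theorem [18], if Assumption 1 fails then, for infinitely many $\ell$, quantum circuits of polynomial size approximate the length of the shortest nonzero vector of *every* $\ell$-dimensional lattice within a polynomial factor.

## 3. Related Work

### 3.1. Outlier Rejection and Its Limits

Uniform inliers and outliers are the standard benchmark for robust subspace recovery. The Gaussian version is known as the Haystack model [15, 16]. For hyperplanes, Zhu et al. [22] show that DPCP tolerates on the order of $N^2/D$ outliers, suppressing logarithms, and they develop efficient solvers.

Hardt and Moitra [11] proved hardness of subspace recovery under the Small Set Expansion hypothesis. Bhattiprolu [1] proved almost polynomial inapproximability of $\ell_2/\ell_1$ distortion, a special case of the objective (1), assuming that NP has no randomized quasi-polynomial algorithms. Both results concern worst-case data.

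The closest work is that of Diakonikolas, Gao, Kane, Lafferty and Pensia [4]. They prove a lower bound of order $\sqrt d/\alpha^2$, up to logarithms, for model (3) in the statistical query model. See [5] for adaptive contamination. Theorem 3 raises $\sqrt d$ to $d^{1-o(1)}$ and, under Assumption 1, applies to all efficient algorithms.

The class of algorithms matters for noiseless problems. Lattice reduction overcomes low-degree lower bounds for clustering [21], and the low-degree method makes an incorrect prediction for a robust subspace recovery problem [13].

### 3.2. Connections with Lattice Cryptography

Distributions concentrated on hidden parallel hyperplanes were used for statistical query bounds in [7]. They were tied to lattices by Bruna, Regev, Song and Tang [3]. We borrow the following ideas.

* Lifting LWE samples from the torus to Gaussian space and rotating them is due to Gupte, Vafa and Vaikuntanathan [10].
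* Mixtures over the spacing of the hyperplanes appear in [6].
* Lemma 2 is a version of the leakage argument of Goldwasser, Kalai, Peikert and Vaikuntanathan [9].
* Completing a Gaussian covariance to a multiple of the identity, as in the proof of Theorem 3, is used in [17, 14].

Reductions from LWE usually give specially designed distributions that are hard for every polynomial sample size. Our target distribution is prescribed, and it becomes easy with polynomially many samples. Gaps of this kind are usually derived from average-case conjectures such as planted clique [2]. The new ingredient here is the exact decomposition (6) below, which turns the sample size into a number of leaked bits.

## 4. Theoretical Analysis

We first describe the decomposition (Section 4.1), and then state and discuss the main results (Sections 4.2 and 4.3). All proofs are in Section 6.

### 4.1. A Quadrature Perspective

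Let $\varphi$ denote the standard normal density, and also its law. For a measure $\nu$ on $\mathbb R$, put

$$G_v[\nu]=\int\mathcal N(tv,\,I-vv^\top)\,d\nu(t).$$

A sample of $G_v[\alpha\delta_0+(1-\alpha)\varphi]$, scaled to unit norm, is a point of the mixture model with normal $v$.

The trapezoidal rule for $\varphi$ with mesh $1/\xi$ is the measure

$$\mu_\xi=\frac1\xi\sum_{j\in\mathbb Z}\varphi(j/\xi)\,\delta_{j/\xi}.$$

Its total mass is $S_\xi(0)$, where, by Poisson summation, for $r\ge1$,

$$S_r(a):=\frac1r\sum_{j\in\mathbb Z}\varphi\Big(\frac{a+j}r\Big)=\sum_{j\in\mathbb Z}e^{-2\pi^2r^2j^2}\cos(2\pi ja)=1+O(e^{-r^2}). \tag{4}$$

The only node that does not move with $\xi$ is the origin. It is therefore the only atom that survives averaging.

**Lemma 1.** *Let $F\ge1$, and let $\mu$ be the average of $\mu_\xi$ over $\xi$ uniform in $[F,2F]$. Then*

$$\mu=\omega\delta_0+h\varphi,\qquad\omega=\frac{\log2}{\sqrt{2\pi}\,F},$$

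*where $h$ is even, $0\le h\le2$, and $\int(h-1)^2\varphi\le2/F$. The total mass $Z$ of $\mu$ satisfies $1\le Z\le1+O(e^{-F^2})$.*

Given $\alpha$, define

$$\beta=\frac{\alpha Z}{\omega},\qquad\kappa=\beta\Big(1-\frac hZ\Big)-\alpha,\qquad g=1+\frac\kappa{1-\beta}.$$

Since $\int h\varphi=Z-\omega$, we have $\kappa=-(\beta/Z)(h-\int h\varphi)$. Hence $\kappa$ is even and

$$\int\kappa\varphi=0,\qquad|\kappa|\le2\beta=O(\alpha F),\qquad\|\kappa\|^2:=\int\kappa^2\varphi\le\frac{2\beta^2}F=O(\alpha^2F). \tag{5}$$

For $\beta\le1/3$ we get $0\le g\le2$, so $g\varphi$ is a probability density. Direct substitution gives

$$\beta\,\frac\mu Z+(1-\beta)\,g\varphi=\alpha\delta_0+(1-\alpha)\varphi, \tag{6}$$

$$\beta\,\varphi+(1-\beta)\,g\varphi=(1+\kappa)\varphi. \tag{7}$$

The right side of (6) is our data model. We will show that an efficient algorithm does not notice when $\mu/Z$ is replaced by $\varphi$. This replacement gives (7), which has no atom and has $\chi^2$-divergence only $O(\alpha^2F)$ from $\varphi$.

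### 4.2. The Hyperplane Problem

**Theorem 1.** *Suppose that Assumption 1 holds, that $L$ is polynomially bounded in $D$, and that*

$$\alpha\le\frac1{\sqrt D\log D},\qquad\alpha^2L\le\frac{3\sqrt D}{\log D}. \tag{8}$$

*Let an efficient test accept with probability $p_1$ under $\mathsf P_{\alpha,L}$ and $p_0$ under $\mathsf P_{0,L}$. Then*

$$|p_1-p_0|\le O\big((\log D)^{-1/6}\big)\sqrt{p_0}+\mathrm{negl}.$$

In particular, every efficient test has vanishing advantage. The factor $\sqrt{p_0}$ lets us pass to recovery, and to a fixed number of inliers.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $N$ and $M$ be polynomially bounded in $D$, with*

$$N\ge D,\qquad M\ge\frac{N^2\log D}{\sqrt D}.$$

*In the random spherical model, the output $b$ of any efficient algorithm, scaled to unit norm, satisfies $|b^\top v|<D^{-1/9}$ except with negligible probability.*

This answers Problem 1 in the negative. For example, $2D$ inliers among $\lceil4D^{3/2}\log D\rceil$ outliers determine the hyperplane by Proposition 1, yet every efficiently computed normal is almost orthogonal to the true one.

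The exponent of $N$ is optimal. Given $v$, the matrix $\tilde{\mathcal X}\tilde{\mathcal X}^\top$ has expectation equal to a multiple of $I$ minus $\frac N{D-1}vv^\top$, and fluctuations of norm $O(\sqrt{L/D})$ [20]. So the SVD initialization of DPCP is within angle $O(\sqrt{LD}/N)$ of $\pm v$, and the conclusion of Theorem 2 fails once $L\ll N^2/D$.

Two comments on precision are in order. First, suppose that each point receives isotropic Gaussian noise of inverse polynomial size and is then renormalized. The outliers stay uniform, and these data can be simulated from $O(\log D)$ digits of the noiseless data up to any inverse polynomial total variation error. So Theorem 2 holds for noisy data given with any number of digits.

Second, the proof uses LWE in dimension $\lfloor\sqrt D\rfloor$ with modulus $2^P\mathrm{poly}(D)$. If Assumption 1 is granted for moduli up to $2^{\ell^c}$, where $0<c<1$, the same proof allows $P=\lfloor D^{c/2}/2\rfloor$ digits of noiseless data.

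### 4.3. The Single Linear Program

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $\varepsilon\in(0,1)$. Let $1/\alpha$ be polynomially bounded in $d$, and let*

$$d\le L\le d^{1-\varepsilon}/\alpha^2.$$

*In model (3), let $\theta\sim\mathcal N(0,d^2I)$ be independent of $(X,\zeta)$, and let $\zeta_i$ be the integer nearest to an $\mathcal N(0,\sigma^2)$ variable, where $\sigma=1/(3\alpha)$. Then $\Pr[\zeta_i=0]\ge\alpha$ for large $d$, and every efficient algorithm returns $\hat\theta$ with $\|\hat\theta-\theta\|_2\le1$ with probability $o(1)$.*

This answers Problem 2. Among efficient algorithms, the linear program (2) has the optimal exponent of both $d$ and $\alpha$.

## 5. Planting a Hidden Hyperplane

We now describe the reduction behind Theorem 1. Let $\mathbb T=\mathbb R/\mathbb Z$. A *secret* is a vector $s=(s',1)$ with $s'$ uniform in $\{\pm1\}^{K-1}$. It defines the subtorus

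$$H_s=\{a\in\mathbb T^K:s^\top a=0\}=\{(a',-s'^\top a'):a'\in\mathbb T^{K-1}\}.$$

Consider a randomized test that receives $m=\mathrm{poly}(K)$ points of $\mathbb T^K$ and some side information $Y$. We call it *stable* if there is $\Lambda=\mathrm{poly}(K)$ with the following property. For every input and every $\eta>0$, moving each coordinate of the $m$ points by at most $\eta$ changes the acceptance probability by at most $\Lambda\eta+\mathrm{negl}$.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $Y$ be efficiently samplable given $s$, with*

$$\mathbb E_Y\max_{s_0}\Pr[s=s_0\mid Y]\le2^{-K/5}. \tag{9}$$

*Then an efficient stable test that is given $Y$ has negligible advantage in distinguishing $m$ independent uniform points of $H_s$ from $m$ independent uniform points of $\mathbb T^K$.*

For $r\ge2$ and $a\in\mathbb T^K$, let $\mathrm{Lift}_r(a)$ be the random vector $z\in\mathbb R^K$ with independent coordinates, where $z_i\in(a_i+\mathbb Z)/r$ is chosen with probability $\varphi(z_i)/(rS_r(a_i))$.

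**Lemma 3.** *Let $r\ge2$ with $Ke^{-r^2}\le1$, and let $z=\mathrm{Lift}_r(a)$.*

1. *If $a$ is uniform on $\mathbb T^K$, the law of $z$ is within $O(Ke^{-r^2})$ of $\mathcal N(0,I)$ in total variation.*
2. *If $a$ is uniform on $H_s$, it is within $O(Ke^{-r^2})$ of $G_v[\mu_\xi]$, where $v=s/\sqrt K$ and $\xi=r\sqrt K$.*
3. *If $a$ and $\bar a$ differ by at most $\eta$ in each coordinate, their lifts can be coupled to do the same, except with probability $O(K\eta)$.*
4. *For every $a$, $\Pr[\|z\|_2<1/r]\le2^{-K}$.*

Algorithm 1 uses

$$K=D,\qquad r=(\log D)^{2/3},\qquad F=r\sqrt D,$$

with $\beta$ and $g$ as in Section 4.1. Its side information is the *corrective sample* $Y=(y_1,\dots,y_L)$, drawn i.i.d. from $G_v[g\varphi]$ with $v=s/\sqrt D$.

**Algorithm 1** Planting a hidden hyperplane

```
1: procedure PLANT(a_1,...,a_L ; y_1,...,y_L)
2:     O ← Haar-distributed orthogonal D×D matrix
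3:     for j = 1 : L do
4:         with probability β:
5:             r_j ← uniform in [r, 2r];  z_j ← Lift_{r_j}(a_j)
6:         otherwise:
7:             z_j ← y_j
8:         x_j ← O z_j / ‖z_j‖_2
9:     return x_1,...,x_L, truncated to P digits
```

The algorithm never sees $s$, and it does not know which of its outputs are inliers.

We describe all reductions in real arithmetic. Their discontinuous steps are roundings and comparisons of variables with polynomially bounded densities. Running them with $D$ digits therefore changes their output laws negligibly.

## 6. Proofs

We use repeatedly that a coordinate of a uniform point of $\mathbb S^{n-1}$, for $n\ge3$, has density at most $\sqrt n$.

### 6.1. Proof of Proposition 1

Truncation moves a point by at most $\delta/2$, so $v$ is feasible. Let $\tau=10L\sqrt{D\delta}$, and assume $\tau\le1$, since otherwise there is nothing to prove.

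The set of unit vectors $b$ with $\sin\angle(b,v)\ge\tau$ contains a $\delta$-net of size at most $(3/\delta)^D$. If this set contains a feasible vector, then some net point $b$ has $|b^\top x|\le2\delta$ for at least $2D$ exact data points $x$. For fixed $b$, each inlier or outlier satisfies this inequality with probability at most $4\delta\sqrt D/\tau$. The failure probability is therefore at most

$$(3/\delta)^D\big(4L\delta\sqrt D/\tau\big)^{2D}=0.48^D.\qquad\blacksquare$$

### 6.2. Proof of Lemma 1

The term $j=0$ contributes an atom of mass $F^{-1}\int_F^{2F}\varphi(0)\xi^{-1}d\xi=\omega$. For $j\ge1$ and bounded measurable $\psi$, the substitution $t=j/\xi$ gives

$$\frac1F\int_F^{2F}\psi(j/\xi)\varphi(j/\xi)\frac{d\xi}\xi=\int_{j/(2F)}^{j/F}\psi(t)\varphi(t)\frac{dt}{Ft}.$$

Summing over $j$ and using symmetry,

$$h(t)=\frac{\#(\mathbb Z\cap[u,2u])}u,\qquad u=F|t|>0.$$

The numerator is $0$ for $u<1/2$, is $1$ for $1/2\le u<1$, and is within $1$ of $u$ for $u\ge1$. Hence $|h-1|\le\min(1,1/u)$, and

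$$\int(h-1)^2\varphi\le\frac{4\varphi(0)}F\le\frac2F.$$

Finally, $Z$ is an average of the numbers $S_\xi(0)$, so its bounds follow from (4). $\blacksquare$

### 6.3. Proof of Lemma 2

Fix a constant $c>0$, and assume $\Lambda\ge1$. Let $\ell=\lfloor\sqrt K\rfloor$, and let $q$ be a polynomially bounded prime with $q\ge4\Lambda K^{c+2}$. Given $U\in\mathbb Z_q^{m\times K}$, we run the test on $Y$ and the rows of $U/q$.

Let $A\in\mathbb Z_q^{m\times(K-1)}$, $B\in\mathbb Z_q^{m\times\ell}$, $C\in\mathbb Z_q^{\ell\times(K-1)}$ and $t\in\mathbb Z_q^\ell$ be uniform. Let $E\in\mathbb Z^{m\times(K-1)}$ and $e\in\mathbb Z^m$ have i.i.d. entries from $\chi_\ell$. All of these are independent of each other and of $(s,Y)$. Except with negligible probability, the entries of $E$ and $e$ are at most $\ell$ in absolute value.

We pass from uniform points of $H_s$ to uniform points of $\mathbb T^K$ through the following matrices.

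* $U_0=[A,\,-As']$. Rounding the first $K-1$ coordinates down to multiples of $1/q$ couples uniform points of $H_s$ with the rows of $U_0/q$. Each coordinate moves by at most $K/q$.

* $U_1=[BC+E,\,-(BC+E)s']$. By Assumption 1, applied to one column at a time, $BC+E$ is indistinguishable from $A$. A distinguisher can sample $(s,Y)$ and form the last column itself, so the acceptance probability changes negligibly.

* $U_2=[BC+E,\,-BCs']$. Each coordinate moves by at most $K\ell/q$.

* $U_3=[BC+E,\,Bt]$. Since $q$ is an odd prime, the maps $s'\mapsto-Cs'$ form a universal hash family. Given $Y$, the leftover hash lemma [12] bounds the total variation distance between $(C,-Cs')$ and $(C,t)$ by $\frac12\big(q^\ell\max_{s_0}\Pr[s=s_0\mid Y]\big)^{1/2}$. By Jensen's inequality and (9), the average over $Y$ is at most $(q^\ell2^{-K/5})^{1/2}$, which is negligible.

* $U_4=B[C,t]+[E,e]$. Each coordinate moves by at most $\ell/q$.

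* $U_5$ uniform. The change is negligible by Assumption 1, again one column at a time.

The rows of $U_5/q$ can be coupled with uniform points of $\mathbb T^K$ to within $1/q$. By stability, the total advantage is at most $4\Lambda K^2/q+\mathrm{negl}\le K^{-c}+\mathrm{negl}$. The advantage does not depend on $q$, and $c$ was arbitrary. $\blacksquare$

### 6.4. Proof of Lemma 3

Let $\varphi_K$ be the standard Gaussian density on $\mathbb R^K$, and put $\Pi(z)=\prod_iS_r(rz_i)$. By (4), $1/\Pi=1+O(Ke^{-r^2})$.

*Part 1.* The density of $z$ is $\varphi_K/\Pi$.

*Part 2.* Since $rs^\top z\in\mathbb Z$, the point $z$ lies on one of the hyperplanes $v^\top z=j/\xi$. Parametrize each of them by the first $K-1$ coordinates $z'$. The vector $a'=rz'\bmod1$ is uniform, so on each hyperplane the law of $z$ is

$$\frac{\varphi_K(z)}{r^K\Pi(z)}\,r^{K-1}dz'.$$

Now $dz'$ is $|v_K|=K^{-1/2}$ times surface measure. The law is therefore $\varphi_K/(\xi\Pi)$ times surface measure. Without the factor $1/\Pi$, this is exactly $G_v[\mu_\xi]$.

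*Part 3.* Choose real representatives with $|a_i-\bar a_i|\le\eta$, and write $z_i=(a_i+j)/r$. The index $j$ has probabilities $p_j(a_i)=\varphi((a_i+j)/r)/(rS_r(a_i))$. Since $S_r\ge1/2$ and $r^{-2}\sum_j|\varphi'((a_i+j)/r)|=O(1)$, we have $\sum_j|p_j'|=O(1)$. So in each coordinate the two indices can be made equal, except with probability $O(\eta)$.

*Part 4.* At most two possible values of $z_i$ have modulus below $1/r$. Their total probability is at most $2\varphi(0)/(rS_r(a_i))\le1/2$. The coordinates are independent. $\blacksquare$

### 6.5. Proof of Theorem 1

By (5), (8) and the choice of $F$,

$$\beta=O\big((\log D)^{-1/3}\big),\qquad L\|\kappa\|^2=O\big(D(\log D)^{-1/3}\big). \tag{10}$$

We apply Lemma 2 to Algorithm 1 followed by the given test.

*Step 1: the corrective sample leaks few bits.* Since $g\le2$ is explicit, $Y$ can be generated from $s$ by rejection sampling. Its likelihood ratio with respect to $L$ standard Gaussian vectors is

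$$R_s(Y)=\prod_jg(s^\top y_j/\sqrt D).$$

Let $\mathbb E_0$ denote the Gaussian expectation. Then

$$\mathbb E_0R_s^2=\Big(1+\frac{\|\kappa\|^2}{(1-\beta)^2}\Big)^L=e^{o(D)}.$$

Consequently

$$\mathbb E_Y\max_{s_0}\Pr[s=s_0\mid Y]=2^{1-D}\,\mathbb E_0\max_{s_0}R_{s_0}\le2^{1-D}\Big(\sum_{s_0}\mathbb E_0R_{s_0}^2\Big)^{1/2}=2^{-D/2+o(D)},$$

which gives (9).

*Step 2: stability.* Move each coordinate of the $a_j$ by at most $\eta$. Couple the lifts by part 3 of Lemma 3, and use the same values for all other random choices.

Except with probability $O(LD\eta)+L2^{-D}$, every lifted $z_j$ moves by at most $\sqrt D\eta$ and has norm at least $1/(2r)$. In that case $x_j$ moves by at most $4r\sqrt D\eta\le D\eta$.

Given the $z_j$, each $x_j$ is uniform on the sphere, because $O$ is Haar distributed. So the probability that some coordinate of some $x_j$ is within $D\eta$ of a multiple of $2^{-P}$ is $O(2^PLD^3\eta)$. Outside these events the truncated outputs coincide. The composed test is thus stable, with $\Lambda=O(2^PLD^3)$.

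*Step 3: the two output laws.* Suppose that the $a_j$ are uniform on $H_s$. The number $r_j\sqrt D$ is uniform on $[F,2F]$, and $De^{-r^2}$ is negligible. By part 2 of Lemma 3 and identity (6), given $s$ the $z_j$ are i.i.d. from $G_v[\alpha\delta_0+(1-\alpha)\varphi]$, up to negligible error. Since $Ov$ is uniform, the output is negligibly close to $\mathsf P_{\alpha,L}$.

Suppose instead that the $a_j$ are uniform on $\mathbb T^D$. Let $\mathsf Q$ be the law obtained by drawing a uniform unit vector $u$, and then $L$ i.i.d. points of $G_u[(1+\kappa)\varphi]$. By part 1 of Lemma 3 and identity (7), the law of $(Oz_j)_j$ is negligibly close to $\mathsf Q$.

Let $p'$ be the acceptance probability of the test on the normalized and truncated points of $\mathsf Q$. Lemma 2 gives

$$|p_1-p'|=\mathrm{negl}.$$

*Step 4: $\mathsf Q$ is statistically close to pure noise.* Expand $\kappa$ in orthonormal Hermite polynomials, with coefficients $\kappa_i$. Since $\kappa$ is even and has mean zero, only even degrees $i\ge2$ occur. For unit vectors $u,u'$ with $\rho=u^\top u'$, and $z\sim\mathcal N(0,I)$,

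$$0\le\mathbb E\big[\kappa(u^\top z)\kappa(u'^\top z)\big]=\sum_i\kappa_i^2\rho^i\le\|\kappa\|^2\rho^2.$$

For independent uniform $u,u'$ we have

$$\mathbb E\rho^{2i}=\frac{(2i-1)!!}{D(D+2)\cdots(D+2i-2)},$$

which is at most the corresponding moment of $\mathcal N(0,1/D)$. So the likelihood ratio $R$ of $\mathsf Q$ with respect to $L$ standard Gaussian vectors satisfies

$$\mathbb E_0R^2\le\mathbb E\,e^{L\|\kappa\|^2\rho^2}\le\Big(1-\frac{2L\|\kappa\|^2}D\Big)^{-1/2}=1+O\big((\log D)^{-1/3}\big),$$

by (10). Normalized Gaussian vectors have law $\mathsf P_{0,L}$. The Cauchy–Schwarz inequality now gives

$$|p'-p_0|\le(\mathbb E_0R^2-1)^{1/2}\sqrt{p_0}.$$

Together with Step 3, this proves the theorem. $\blacksquare$

### 6.6. Proof of Theorem 2

Let $\rho=D^{-1/9}$, and suppose that the algorithm achieves $|b^\top v|\ge\rho$ with probability $p$. Put

$$L_0=N+M,\qquad\alpha=\frac N{L_0},\qquad L_1=\Big\lceil\frac{\sqrt D}{\alpha^2\log D}\Big\rceil.$$

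Then $\alpha\le N/M\le1/(\sqrt D\log D)$ and $\alpha^2L_0\le N^2/M\le\sqrt D/\log D$. Thus (8) holds for $L=L_0+L_1$, which is polynomially bounded.

Consider the following test. Run the algorithm on the first $L_0$ points to obtain $b$. Let $W$ be the average of $D(b^\top x)^2$ over the other $L_1$ points, and accept if $W\le1-\alpha\rho^2/4$. We give the test $O(\log D)$ digits, enough to form the input of the algorithm and to evaluate $W$ within $\alpha\rho^2/16$.

Given $b$ and $v$, the terms of $W$ are independent and have sub-exponential norm $O(1)$. By Bernstein's inequality [20], $W$ deviates from its conditional mean by more than $\alpha\rho^2/8$ with probability at most

$$2\exp(-cL_1\alpha^2\rho^4)\le2\exp(-cD^{1/18}/\log D)=\mathrm{negl},$$

where $c>0$ is an absolute constant.

Under $\mathsf P_{0,L}$ the conditional mean is $1$, so $p_0$ is negligible. By Theorem 1, $p_1$ is negligible too.

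Under $\mathsf P_{\alpha,L}$, if $|b^\top v|\ge\rho$, then for large $D$ the conditional mean is at most

$$1-\alpha+\alpha\,\frac{D(1-\rho^2)}{D-1}\le1-\frac{\alpha\rho^2}2.$$

The first $L_0$ points contain exactly $N$ inliers with probability at least $1/(L_0+1)$, because $N$ is the mode of the binomial law. Conditionally on this event they follow the random spherical model. Therefore $p_1\ge p/(L_0+1)-\mathrm{negl}$, and $p$ is negligible. $\blacksquare$

### 6.7. Proof of Theorem 3

The hypotheses force $\alpha\le d^{-\varepsilon/2}$. Hence $\Pr[\zeta_i=0]\ge3\alpha\varphi(3\alpha/2)\ge\alpha$ for large $d$.

Suppose that an efficient algorithm succeeds with probability $p$. Put

$$k=\lceil d^{\varepsilon/2}\rceil,\qquad K=k+1,\qquad\tau=d^{(\varepsilon-1)/2}/13,$$

so that $9\tau^2L\le\sigma^2/2$. Polynomial in $K$ and polynomial in $d$ mean the same thing here.

We build a test for Lemma 2 with no side information. It receives $L+K$ points $a_i=(a_i',a_{iK})\in\mathbb T^K$. We write $\lfloor u\rceil$ for the nearest integer and $\{u\}=u-\lfloor u\rceil$, which depends only on $u$ modulo $1$.

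1. Draw $\varrho$ distributed as the norm of an $\mathcal N(0,\tau^2I_d)$ vector, and put $r=\varrho/\sqrt k$. Reject if $r<d^{\varepsilon/5}$, which has negligible probability.
2. Draw a Haar orthogonal $d\times d$ matrix $O$. For $i\le L$, append $d-k$ standard Gaussian coordinates to $\mathrm{Lift}_r(a_i')$ and apply $O$. The results $x_i$ are the rows of $X$.
3. Let $\bar X=X\min(1,3\sqrt L/\|X\|)$, and draw $f\sim\mathcal N(0,\ \sigma^2I-\tau^2\bar X\bar X^\top)$. This covariance is at least $\sigma^2I/2$.
4. Draw $\theta_0\sim\mathcal N(0,d^2I)$, and set $y_i=x_i^\top\theta_0+f_i-\{f_i+a_{iK}\}$.
5. Run the algorithm on the truncation of $(X,y)$ to obtain $\hat\theta$. Let $\hat s=(\hat s',1)$, where $\hat s'\in\{\pm1\}^k$ lists the signs of the first $k$ coordinates of $O^\top(\hat\theta-\theta_0)$.
6. Accept with probability $\prod_{i>L}\cos^2(\pi\hat s^\top a_i)$.

*Uniform points of $\mathbb T^K$.* The last $K$ points are independent of $\hat s$, so the test accepts with probability at most $2^{-K}$.

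*Uniform points of $H_s$.* Put $w=rO(s',0)$. It has norm $\varrho$ and an independent uniform direction, so $w\sim\mathcal N(0,\tau^2I)$.

The $a_i'$ are uniform on $\mathbb T^k$. By part 1 of Lemma 3, conditionally on $(s,\varrho,O)$ the matrix $X$ is negligibly close to standard Gaussian. Up to negligible error we may thus take $X$ to be Gaussian and independent of $w$. Since $L\ge d$, we may also assume $\|X\|\le3\sqrt L$ [20], so that $\bar X=X$.

Given $X$, the vector $u=f-Xw$ then has law $\mathcal N(0,\sigma^2I)$. Hence, with $\zeta=\lfloor u\rceil$, the pair $(X,\zeta)$ has the law required by the theorem, up to negligible error.

By the definition of the lift,

$$x_i^\top w\equiv s'^\top a_i'\equiv-a_{iK}\pmod1.$$

So $\{f_i+a_{iK}\}=\{u_i\}=u_i-\zeta_i$, and

$$y=X(\theta_0+w)+\zeta.$$

Given $(X,\zeta,w)$, the vector $\theta=\theta_0+w$ has law $\mathcal N(w,d^2I)$. This is within $\|w\|_2/d$ of $\mathcal N(0,d^2I)$ in total variation, and $\mathbb E\|w\|_2\le\sqrt d$. Thus $(X,\zeta,\theta)$ is within $o(1)$ of the model, and $\|\hat\theta-\theta\|_2\le1$ with probability at least $p-o(1)$.

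On that event, $O^\top(\hat\theta-\theta_0)$ is within $1<r$ of $r(s',0)$. Hence $\hat s=s$, and the test accepts.

*Stability.* Move each input coordinate by at most $\eta$. Couple the lifts by part 3 of Lemma 3, and share all other randomness, generating $f$ as the square root of its covariance applied to a standard Gaussian vector.

Except with negligible probability, all the sampled vectors have polynomially bounded norm and all $\|x_i\|_2\ge1$. The map $X\mapsto\bar X$ is Lipschitz, and so is the square root on matrices that are at least $\sigma^2I/2$. So when the coupling succeeds, $X$, $f$ and $X\theta_0$ move by at most $\mathrm{poly}(d)\,\eta$.

The input of the algorithm can then change only if one of three kinds of variable is within $\mathrm{poly}(d)\,\eta$ of a rounding boundary. Each is polynomially bounded except with negligible probability, and has a polynomially bounded density:

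* $f_i+a_{iK}$, because $f_i$ has variance at least $\sigma^2/2$ given $X$;
* an entry of $X$, because of the rotation $O$;
* $y_i$, because of the Gaussian term $x_i^\top\theta_0$.

Therefore $\hat s$ is unchanged except with probability $\mathrm{poly}(d)\,\eta+\mathrm{negl}$. The product in step 6 is $\pi K^2$-Lipschitz, so the test is stable.

Lemma 2 now gives $p-o(1)\le2^{-K}+\mathrm{negl}$. $\blacksquare$

## 7. Conclusions

Under the LWE assumption, no efficient algorithm recovers a hyperplane from $N$ uniform inliers and $N^2\log D/\sqrt D$ uniform outliers, although the data determine it for $N\ge2D$. The quadratic outlier tolerance of DPCP thus has the best possible exponent. For regression with oblivious outliers, its linear program is optimal in the dimension as well, up to a factor $D^{o(1)}$.

For uniform outliers we have not settled the range between $N^2/D$ and $N^2\log D/\sqrt D$. The missing factor is essentially the frequency $F$, which in our reduction must exceed $\sqrt D$ for the secret to have $\Theta(D)$ bits of entropy. Closing this gap, and extending the reduction to subspaces of higher codimension, remain open.
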